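# A Short Convergence Proof for Decentralized Riemannian Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust learning with orthogonal weights leads to minimax problems on the Stiefel manifold. For the decentralized nonconvex-strongly-concave case, Wu, Hu and Huang (2023) introduced the methods DRGDA and DRSGDA, with gradient complexities $O(\epsilon^{-2})$ and $O(\epsilon^{-4})$. We give one short, self-contained proof of both results. It measures descent at the local iterates and not at their mean, so it needs neither a theory of manifold consensus nor a perturbation analysis of the induced mean. The remaining errors obey scalar recursions that are solved one after another. Our constants are explicit and contain no separate factor of the dimension or the number of nodes. The printed statements need three corrections, and we show by counterexamples that each is necessary.

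## Introduction

Many robust learning tasks minimize a worst-case loss over matrices with orthonormal columns. Examples include robust principal component analysis and distributionally robust training of orthogonal networks. When the data are spread over $n\ge2$ nodes that communicate only with their neighbors, the task becomes

$$
\min_{x\in\mathcal M}\max_{y\in\mathcal Y}F(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),\qquad \mathcal M=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}. \tag{1}
$$

Here $\mathcal Y\subseteq\mathbb R^m$ is nonempty, closed and convex, and each $f_i$ is strongly concave in $y$. In the stochastic version, $f_i(x,y)=\mathbb E f_i(x,y;\xi)$.

Wu, Hu and Huang (2023), cited below as WHH, solve (1) by gradient tracking. Their theorems are phrased through a four-term Lyapunov function and a list of nested constants. That function evaluates the objective at the projection of the network average onto $\mathcal M$. This projected point does not follow a gradient step, so a descent argument for it must control its motion to second order, together with the dual and tracking errors. This raises a question:

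> **Can the convergence of DRGDA and DRSGDA be proved without a descent analysis of the mean and without a joint Lyapunov function?**

We show that it can. Our contributions are as follows.

1. We prove the $O(1/T)$ rate of DRGDA using the average of the objective over the local iterates. Each gradient is then tangent at the point where the step is taken, so the tangent projections disappear. The induced mean enters only through the triangle inequality.
2. The same proof gives the $O(1/T+\sigma^2/B)$ bound for DRSGDA, because sampling noise is just one more input to the same recursions.
3. We correct the statements. The metric needs squares, the dual step needs a projection when its constraint is active, and the step $\eta=1/L$ can be unstable if the mixing matrix has a strongly negative eigenvalue.

## Related Works

### Minimax Optimization and Decentralized Learning

Lin, Jin and Jordan (2020) analyze descent ascent by viewing the dual variable as tracking a slowly moving maximizer, and we take the same view. Bounding whole error sequences in terms of each other is the small-gain method, which Nedić, Olshevsky and Shi (2017) used for gradient tracking. Summing the global objective over local iterates appears in the Euclidean analysis of Sun, Scutari and Daneshmand (2022). Our dual contraction adapts the cocoercivity arguments of Li, Shi and Yan (2019) and Alghunaim et al. (2021) to an iteration with two mixing matrices.

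### Riemannian Manifold Optimization

Huang and Gao (2023) study centralized Riemannian descent ascent. The primal update of DRGDA comes from Chen et al. (2021a), whose analysis rests on a separate local consensus theorem (Chen et al. 2021b). From those two papers we take identity (3) and the plan of bounding the trackers to keep the nodes close. Viewing the polar retraction as a convex projection is due to Li et al. (2021).

Later analyses of decentralized minimization use proximal smoothness and second-order estimates for the projection onto the manifold (Deng and Hu 2023; Hu and Deng 2024; Wang, Bao and Liu 2025). Our proof needs no regularity of the induced mean, and it also handles the dual variable. We know of no later proof of the minimax theorems. Our description of the WHH analysis is based on their main text, since the arXiv source we used does not include their supplement.

## Notations

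We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A bold letter denotes a stack $\mathbf z=(z^1,\dots,z^n)$ with mean $\bar z$. A single point is identified with the stack of its $n$ copies. Stacks carry the averaged inner product and norm

$$
\langle\mathbf z,\mathbf z'\rangle=\frac1n\sum_i\langle z^i,z'^i\rangle,\qquad |\mathbf z|^2=\langle\mathbf z,\mathbf z\rangle .
$$

The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, and $(W\mathbf z)^i=\sum_jW_{ij}z^j$. With $\omega$ ranging over its eigenvalues on $\mathbf 1^\perp$, put

$$
\lambda=\max|\omega|<1,\qquad \gamma=\max\frac{1-\omega}{1-|\omega|},\qquad A=W^k,\qquad\theta=\lambda^k .
$$

As in WHH, we take $k\ge\lceil\log_\lambda\frac1{2\sqrt n}\rceil$ throughout. This means $\theta\le\frac1{2\sqrt n}$.

For a random sequence of numbers or stacks, let $\|a\|_T=(\sum_{t=0}^{T-1}\mathbb E|a_t|^2)^{1/2}$. For nonnegative sequences, a constant $C$ and $0<\tau\le1$,

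$$
a_0\le C,\quad a_{t+1}\le(1-\tau)a_t+b_t+b'_{t+1}\quad\Longrightarrow\quad\|a\|_T\le\frac{C+\|b\|_T+\|b'\|_T}{\tau}. \tag{2}
$$

To see this, unroll the recursion, apply the triangle inequality for $\|\cdot\|_T$, and sum the geometric series.

## Preliminaries

### Riemannian Gradients

The orthogonal projection onto the tangent space at $x\in\mathcal M$ is $\mathcal P_xz=z-x\,\mathrm{sym}(x^\top z)$, where $\mathrm{sym}(S)=(S+S^\top)/2$. The Riemannian gradient is $\mathrm{grad}f(x)=\mathcal P_x\nabla f(x)$. For $x,x'\in\mathcal M$,

$$
\mathcal P_xx'=x'-x+\tfrac12x(x'-x)^\top(x'-x), \tag{3}
$$

$$
\|\mathcal P_xz-\mathcal P_{x'}z\|\le2\|x-x'\|\,\|z\|. \tag{4}
$$

Identity (3) follows from $(x'-x)^\top(x'-x)=2I-2\,\mathrm{sym}(x^\top x')$. For (4), change the two occurrences of $x$ in $\mathcal P_xz$ one at a time.

### Retraction

Like WHH, we use the polar retraction $R_x(q)=(x+q)(I+q^\top q)^{-1/2}$ for $q$ tangent at $x$.

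**Lemma 1.** *If $q$ is tangent at $x$ and $q'$ is tangent at $x'$, then*

$$
\|R_x(q)-R_{x'}(q')\|\le\|(x+q)-(x'+q')\|,\qquad\|R_x(q)-x-q\|\le\tfrac12\|q\|^2 .
$$

### Mean and Consensus on the Stiefel Manifold

We measure disagreement by two seminorms:

$$
e(\mathbf z)=|\mathbf z-\bar z|=\Big(\frac1{2n^2}\sum_{i,j}\|z^i-z^j\|^2\Big)^{1/2},\qquad\delta(\mathbf z)=\max_{i,j}\|z^i-z^j\| .
$$

The two formulas for $e$ give $\sqrt2\,e\le\delta\le\sqrt{2n}\,e$. Hence

$$
e(A\mathbf z)\le\theta e(\mathbf z)\le\tfrac12e(\mathbf z),\qquad\delta(A\mathbf z)\le\sqrt n\,\theta\,\delta(\mathbf z)\le\tfrac12\delta(\mathbf z). \tag{5}
$$

An induced mean $\hat x$ of $\mathbf x\in\mathcal M^n$ is any measurably chosen minimizer of $|\mathbf x-z|$ over $z\in\mathcal M$. Averaging over the candidates $z=x^j$ gives

$$
|\mathbf x-\hat x|^2\le2e(\mathbf x)^2. \tag{6}
$$

## Decentralized Riemannian Gradient Descent Ascent Methods

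### DRGDA Algorithm

Let $g_t^i=\mathrm{grad}_xf_i(x_t^i,y_t^i)$ and $h_t^i=\nabla_yf_i(x_t^i,y_t^i)$. All nodes start at one point $(x_0,y_0)\in\mathcal M\times\mathcal Y$, with $\mathbf u_0=\mathbf g_0$ and $\mathbf v_0=\mathbf h_0$. They iterate

$$
\begin{aligned}
x_{t+1}^i&=R_{x_t^i}(q_t^i),\qquad q_t^i=\mathcal P_{x_t^i}\big(\alpha(A\mathbf x_t)^i-\beta u_t^i\big),\\
\mathbf y_{t+1}&=\Pi_{\mathcal Y}\big(A(\mathbf y_t+\eta\mathbf v_t)\big),\\
\mathbf u_{t+1}&=A\mathbf u_t+\mathbf g_{t+1}-\mathbf g_t,\\
\mathbf v_{t+1}&=W\mathbf v_t+\mathbf h_{t+1}-\mathbf h_t .
\end{aligned}
$$

Taking means gives

$$
\bar u_t=\bar g_t,\qquad\bar v_t=\bar h_t. \tag{7}
$$

The nodewise projection $\Pi_{\mathcal Y}$ is absent from the printed algorithm. It has no effect if $\mathcal Y=\mathbb R^m$ or if the printed iterates stay in $\mathcal Y$, so in those cases we analyze exactly that algorithm. In general it cannot be dropped (Example 1).

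### DRSGDA Algorithm

DRSGDA is the same recursion, except that $g_t^i$ and $h_t^i$ are averages over a fresh mini-batch of $B$ independent samples. Identity (7) still holds.

## Convergence Analysis

All proofs are in the Supplementary Materials below.

### Assumptions

We use the four assumptions of WHH.

**Assumption 1.** Each $f_i$ is twice continuously differentiable. On $\mathcal M\times\mathcal Y$, both $\nabla_xf_i$ and $\nabla_yf_i$ are $L$-Lipschitz in each variable. Also $\|g_t^i\|\le D$ for some $D>0$ and all $i,t$.

**Assumption 2.** Each $f_i(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$, where $0<\mu\le L$.

Let $y^*(x)$ be the maximizer of $F(x,\cdot)$ on $\mathcal Y$. Put $\Phi(x)=F(x,y^*(x))$ and $\kappa=L/\mu$.

**Assumption 3.** $\Phi^*=\inf_{\mathcal M}\Phi>-\infty$.

The fourth assumption concerns sampling and is stated with Theorem 2. Define the stacks of local gradients at the maximizer,

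$$
\mathbf g^*(x)=\big(\mathrm{grad}_xf_i(x,y^*(x))\big)_i,\qquad\mathbf h^*(x)=\big(\nabla_yf_i(x,y^*(x))\big)_i ,
$$

and the constants

$$
\Gamma=\max_{i,\,x\in\mathcal M}\|\nabla_xf_i(x,y^*(x))\|,\qquad\ell=\max\{1,\,2\kappa L+2\Gamma\},
$$

$$
D_0=L\|y_0-y^*(x_0)\|+e(\mathbf h^*(x_0)).
$$

The constant $\Gamma$ is finite because $\mathcal M$ is compact and $y^*$ is continuous (Lemma 2).

### The Convergence Metric

We bound

$$
\mathfrak M_t=\Big\|\frac1n\sum_i\mathrm{grad}_xf_i(x_t^i,y_t^i)\Big\|^2+\ell^2|\mathbf x_t-\hat x_t|^2+L^2|\mathbf y_t-y^*(\hat x_t)|^2 . \tag{8}
$$

Each term is at least the square of the corresponding term of WHH, and the last also controls dual consensus. Their display omits the squares, but their target accuracy $\epsilon^2$ presupposes them, and Example 2 shows that they are needed. Our bounds also hold if the first term is replaced by $\|\mathrm{grad}_xF(\hat x_t,\bar y_t)\|^2$ or $\|\mathrm{grad}\,\Phi(\hat x_t)\|^2$.

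### Convergence Analysis of DRGDA

**Lemma 2.** *The maps $y^*$, $\mathbf h^*$ and $\mathbf g^*$ are Lipschitz with constants $\kappa$, $2\kappa L$ and $\ell$, and*

$$
\|\mathrm{grad}_xf_i(x,y)-g^{*i}(x')\|\le(L+2\Gamma)\|x-x'\|+L\|y-y^*(x')\|. \tag{9}
$$

*Moreover, $\mathrm{grad}\,\Phi=\bar g^*$ is $\ell$-Lipschitz, and for $q$ tangent at $x$,*

$$
\Phi(R_x(q))\le\Phi(x)+\langle\mathrm{grad}\,\Phi(x),q\rangle+\ell\|q\|^2. \tag{10}
$$

We take step sizes

$$
0<\alpha\le1,\qquad0<\eta\le1/L, \tag{11}
$$

subject to the stability condition

$$
\eta L(1+c_0\gamma^2)<2,\qquad\text{where }c_0=\frac{\theta^2}{1-\theta^2}\le\frac17 . \tag{12}
$$

Condition (12) follows from (11) unless $W$ has an eigenvalue below $-2/5$ (Remark 2). Fix $c\in(c_0,1]$ with $\eta L(1+c\gamma^2)<2$, and set

$$
\tau=\tfrac12\min\Big\{\eta\mu\big(2-\eta L(1+c\gamma^2)\big),\ \big(1-\tfrac{c_0}{c}\big)(1-\lambda)\Big\},
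$$

$$
K=\frac1{\tau\sqrt{1-\lambda}}\ge2,\qquad\beta_0=\frac{\alpha}{\max\{192D,\ 1300K\ell\}} .
$$

**Theorem 1.** *Suppose Assumptions 1–3, (11) and (12) hold, and $0<\beta\le\beta_0$. For every $T\ge1$, DRGDA satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathfrak M_t\le\frac{4(\Phi(x_0)-\Phi^*)}{\beta T}+\frac{17(D+5KD_0)^2}{T}.
$$

**Remark 1.** The average falls below $\epsilon^2$ after $O(\epsilon^{-2})$ local gradient evaluations, which is the conclusion of Theorem 1 of WHH. Their constants involve quantities fixed only inside their proof, and ours replace them.

**Remark 2 (the range of $\eta$).** Suppose all eigenvalues of $W$ are at least $-2/5$. Then $\gamma\le7/3$, so $c=1/6$ works for every $\eta\le1/L$ and gives $\tau\ge\min\{\eta\mu,1-\lambda\}/22$. This covers every positive semidefinite $W$ and the ring with weights $1/3$. It covers every network if $\mathbf v$ is mixed by $W^k$ like the other variables, since that is the algorithm for the matrix $W^k$ with one round.

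For any other $W$, increasing $k$ or decreasing $\eta$ ensures (12). Some such condition is unavoidable. At $\eta=1/L$, condition (12) reads $\theta\gamma<\sqrt{1-\theta^2}$, where the right side exceeds $0.93$. Example 3 diverges as soon as $\theta\gamma>1$.

**Remark 3 (the range of $\alpha$).** WHH require $\alpha\le1/M$, where $M$ is an unspecified second-order constant of the retraction. Condition (11) corresponds to the customary value $M=1$. With a smaller $\beta_0$, both theorems extend to every $\alpha>0$ for which the linearized consensus step contracts, that is, $\chi=\max_\omega|1-\alpha+\alpha\omega^k|<1$. We make no claim when $\chi\ge1$.

### Convergence Analysis of DRSGDA

**Assumption 4.** The sample gradients $\mathrm{grad}_xf_i(x,y;\xi)$ and $\nabla_yf_i(x,y;\xi)$ are unbiased, and each has variance at most $\sigma^2$. The bound $\|g_t^i\|\le D$ holds for the mini-batch gradients.

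**Theorem 2.** *Suppose Assumptions 1–4, (11) and (12) hold, and $0<\beta\le\beta_0$. For every $T\ge1$, DRSGDA satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t\le\frac{4(\Phi(x_0)-\Phi^*)}{\beta T}+17\Big(\frac{D+5KD_0}{\sqrt T}+\frac{25K\sigma}{\sqrt B}\Big)^2 .
$$

**Remark 4.** Taking $B=T$ of order $\epsilon^{-2}$ gives the sample complexity $O(\epsilon^{-4})$. Theorem 1 is the case $\sigma=0$.

## Conclusion

Both rates follow from one observation. Apart from initialization and noise, every error in the method is at most a constant times $\beta\|\mathbf u\|_T$, while descent at the local iterates controls $\|\mathbf u\|_T$. For small $\beta$ the errors are absorbed. The geometry enters only through (3), (4) and Lemma 1.

## Supplementary Materials

### A. Proofs of the Basic Lemmas

**Proof of Lemma 1.** Tangency gives $(x+q)^\top(x+q)=I+q^\top q$, so all singular values of $x+q$ are at least one. Euclidean projection onto the spectral-norm unit ball clips singular values at one, and therefore sends $x+q$ to $R_x(q)$. Projection onto a convex set is nonexpansive, which is the first claim. For the second,

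$$
\|R_x(q)-x-q\|=\|(I+q^\top q)^{1/2}-I\|\le\tfrac12\|q^\top q\|\le\tfrac12\|q\|^2.\qquad\square
$$

**Proof of Lemma 2.** Let $y=y^*(x)$ and $y'=y^*(x')$. Optimality gives $\langle\nabla_yF(x,y),y'-y\rangle\le0\le\langle\nabla_yF(x',y'),y'-y\rangle$. With strong concavity,

$$
\begin{aligned}
\mu\|y'-y\|^2&\le\langle\nabla_yF(x,y)-\nabla_yF(x,y'),y'-y\rangle\\
&\le\langle\nabla_yF(x',y')-\nabla_yF(x,y'),y'-y\rangle\le L\|x'-x\|\,\|y'-y\|.
\end{aligned}
$$

So $y^*$ is $\kappa$-Lipschitz, and $\mathbf h^*$ has constant $L(1+\kappa)\le2\kappa L$. Assumption 1 and (4), applied to $z=\nabla_xf_i(x',y^*(x'))$, give (9). Setting $y=y^*(x)$ in (9) shows that $\mathbf g^*$ is $\ell$-Lipschitz.

Next,

$$
F(x',y)-F(x,y)\le\Phi(x')-\Phi(x)\le F(x',y')-F(x,y').
$$

As $x'\to x$, both bounds equal $\langle\nabla_xF(x,y),x'-x\rangle+o(\|x'-x\|)$. Hence $G:=\mathrm{grad}\,\Phi=\bar g^*$.

By Lemma 1, the curve $z(s)=R_x(sq)$ has speed at most $\|q\|$. Therefore

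$$
\begin{aligned}
\Phi(z(1))-\Phi(x)-\langle G(x),q\rangle&=\int_0^1\langle G(z(s))-G(x),z'(s)\rangle\,ds+\langle G(x),z(1)-x-q\rangle\\
&\le\tfrac12(\ell+\Gamma)\|q\|^2\le\ell\|q\|^2.\qquad\square
\end{aligned}
$$

### B. The Primal and Dual Errors

From now on, assume the hypotheses of Theorem 2. Write

$$
U=\|\mathbf u\|_T,\qquad\rho_t=|\mathbf x_t-\hat x_t|,\qquad\Delta_t=\rho_t+|\mathbf q_t|,\qquad\tilde{\mathbf y}_t=\mathbf y_t-y^*(\hat x_t).
$$

Let $\sigma_t$ be the $|\cdot|$-norm of the sampling error in the pair $(\mathbf g_t,\mathbf h_t)$. Assumption 4 gives $\mathbb E\sigma_t^2\le2\sigma^2/B$.

We need only one fact about the motion of the mean. By minimality of $\hat x_{t+1}$ and Lemma 1,

$$
\|\hat x_{t+1}-\hat x_t\|\le|\hat x_{t+1}-\mathbf x_{t+1}|+|\mathbf x_{t+1}-\hat x_t|\le2|\mathbf x_{t+1}-\hat x_t|\le2\Delta_t. \tag{13}
$$

**Lemma 3 (primal motion).** *We have $U<\infty$ and*

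$$
\|e(\mathbf x)\|_T\le\frac{4\beta U}\alpha,\qquad\|\rho\|_T\le\frac{6\beta U}\alpha,\qquad\|\mathbf q\|_T\le7\beta U,\qquad\|\Delta\|_T\le\frac{13\beta U}\alpha .
$$

*Proof.* By (5), $\|(A\mathbf u_t)^i-\bar u_t\|\le\sqrt n\,\theta|\mathbf u_t|\le\frac12|\mathbf u_t|$. By (7), $\|\bar u_t\|\le D$. Thus $\|u_{t+1}^i\|\le\frac12|\mathbf u_t|+3D$, and induction gives $\|u_t^i\|\le6D$.

Drop the index $t$ and put $w^i=\mathcal P_{x^i}u^i$. By (3),

$$
\mathbf x+\mathbf q=(1-\alpha)\mathbf x+\alpha A\mathbf x+\alpha\boldsymbol\nu-\beta\mathbf w,\qquad\|\nu^i\|\le\tfrac12\sum_jA_{ij}\|x^j-x^i\|^2. \tag{14}
$$

This gives $\delta(\boldsymbol\nu)\le\delta(\mathbf x)^2$. By Jensen's inequality and double stochasticity, it also gives

$$
e(\boldsymbol\nu)^2\le|\boldsymbol\nu|^2\le\frac{\delta(\mathbf x)^2}{4n}\sum_{i,j}A_{ij}\|x^j-x^i\|^2\le\delta(\mathbf x)^2e(\mathbf x)^2 .
$$

By Lemma 1, retracting increases no pairwise distance. So for both $N=\delta$ and $N=e$, (5) and (14) yield

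$$
N(\mathbf x_{t+1})\le N(\mathbf x_t+\mathbf q_t)\le\Big(1-\frac\alpha2+\alpha\delta(\mathbf x_t)\Big)N(\mathbf x_t)+\beta N(\mathbf w_t). \tag{15}
$$

First take $N=\delta$. Since $\delta(\mathbf x_0)=0$ and $\beta\delta(\mathbf w_t)\le12\beta D\le\alpha/16$, induction gives $\delta(\mathbf x_t)\le1/4$.

Now take $N=e$. Then $e(\mathbf x_{t+1})\le(1-\alpha/4)e(\mathbf x_t)+\beta|\mathbf u_t|$, and (2) gives the first bound. The second follows from (6). Since $\mathcal P_xx=0$,

$$
|\mathbf q_t|\le\alpha|A\mathbf x_t-\mathbf x_t|+\beta|\mathbf u_t|\le\tfrac32\alpha\,e(\mathbf x_t)+\beta|\mathbf u_t| .
$$

This gives the third bound. Adding the second and third gives the fourth. $\square$

**Lemma 4 (dual error).** $\;L\|\tilde{\mathbf y}\|_T\le K\big(D_0+9\kappa L\|\Delta\|_T+3\|(\sigma_t)\|_T\big)$.

*Proof.* We may assume that $\mathcal Y$ has nonempty interior. Otherwise we work in its affine hull: the $\mathbf v$-recursion is linear, and $\Pi_{\mathcal Y}$ ignores components orthogonal to that hull.

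*Step 1: the recursion.* Abbreviate $y^*=y^*(\hat x_t)$ and $\mathbf h^*=\mathbf h^*(\hat x_t)$. Define

$$
\mathbf s_t=\eta(\mathbf v_t-\mathbf h_t+\mathbf h^*-\bar h^*),
$$

$$
p^i=\eta\big(h^{*i}-\nabla_yf_i(\hat x_t,y_t^i)\big),\qquad\zeta^i=\eta\big(h_t^i-\nabla_yf_i(\hat x_t,y_t^i)\big).
$$

The stack $\mathbf s_t$ has mean zero by (7), and $|\boldsymbol\zeta|\le\rho_t+\sigma_t/L$. Consider the linear map

$$
\mathcal T(\mathbf y,\mathbf s,\mathbf p)=\big(A(\mathbf y-\mathbf p+\mathbf s),\ W\mathbf s+(I-W)\mathbf p\big).
$$

Substituting the updates gives

$$
\mathcal T(\tilde{\mathbf y}_t,\mathbf s_t,\mathbf p-\boldsymbol\zeta)=\Big(A(\mathbf y_t+\eta\mathbf v_t)-(y^*+\eta\bar h^*),\ \ \eta(\mathbf v_{t+1}-\mathbf h_{t+1}+\mathbf h^*-\bar h^*)\Big). \tag{16}
$$

*Step 2: contraction.* On mean-zero stacks, let $Q$ act as $1/(1-|\omega|)$ on the $\omega$-eigenspace of $W$. Define

$$
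\|(\mathbf y,\mathbf s)\|_*^2=|\mathbf y|^2+c\langle\mathbf s,Q\mathbf s\rangle,\qquad Z_t=\|(\tilde{\mathbf y}_t,\mathbf s_t)\|_* .
$$

With $\Lambda=(1-\lambda)^{-1/2}$, we have $\|(\mathbf y,\mathbf s)\|_*\le\Lambda(|\mathbf y|+|\mathbf s|)$.

Drop the index $t$ and let $(\mathbf y',\mathbf s')=\mathcal T(\tilde{\mathbf y},\mathbf s,\mathbf p)$. Split $\tilde{\mathbf y}-\mathbf p$ into its mean and its mean-zero part. The inequality $\theta^2(a+b)^2\le a^2+c_0b^2$ gives

$$
|\mathbf y'|^2\le|\tilde{\mathbf y}-\mathbf p|^2+c_0|\mathbf s|^2 .
$$

On the $\omega$-eigenspace, $|\mathbf s'_\omega|\le|\omega|\,|\mathbf s_\omega|+(1-|\omega|)\gamma|\mathbf p_\omega|$. Square using convexity, divide by $1-|\omega|$, and sum over $\omega$:

$$
\langle\mathbf s',Q\mathbf s'\rangle\le\langle\mathbf s,Q\mathbf s\rangle-|\mathbf s|^2+\gamma^2|\mathbf p|^2 .
$$

Also $p^i=\eta H^i\tilde y^i$, where $H^i$ is an average of $-\nabla_{yy}^2f_i$ along a segment, so $\mu I\preceq H^i\preceq LI$. Hence $|\mathbf p|^2\le\eta L\langle\mathbf p,\tilde{\mathbf y}\rangle$ and $\langle\mathbf p,\tilde{\mathbf y}\rangle\ge\eta\mu|\tilde{\mathbf y}|^2$. Combining these estimates with $|\mathbf s|^2\ge(1-\lambda)\langle\mathbf s,Q\mathbf s\rangle$,

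$$
\|(\mathbf y',\mathbf s')\|_*^2\le Z_t^2-\big(2-\eta L(1+c\gamma^2)\big)\langle\mathbf p,\tilde{\mathbf y}\rangle-(c-c_0)|\mathbf s|^2\le(1-2\tau)Z_t^2 .
$$

*Step 3: perturbations.* Since $\|\mathcal T(0,0,\boldsymbol\zeta)\|_*\le3\Lambda|\boldsymbol\zeta|$, the pair in (16) has norm at most $(1-\tau)Z_t+3\Lambda|\boldsymbol\zeta|$. Optimality gives $y^*=\Pi_{\mathcal Y}(y^*+\eta\bar h^*)$. By nonexpansiveness of $\Pi_{\mathcal Y}$, replacing the first entry of that pair by $\mathbf y_{t+1}-y^*$ does not increase its norm.

It remains to move the reference point from $\hat x_t$ to $\hat x_{t+1}$. By Lemma 2 and (13), this changes the first entry by at most $2\kappa\Delta_t$ and the second by at most $4\kappa\Delta_t$. Therefore

$$
Z_{t+1}\le(1-\tau)Z_t+\Lambda(9\kappa\Delta_t+3\sigma_t/L).
$$

Now apply (2), using $LZ_0\le\Lambda D_0$, $|\tilde{\mathbf y}_t|\le Z_t$ and $K=\Lambda/\tau$. $\square$

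### C. Proof of Theorems 1 and 2

Collect the errors in

$$
E_t=\ell\Delta_t+L|\tilde{\mathbf y}_t|+\sigma_t,\qquad\text{and put}\qquad J=K\big(D_0+5\sigma\sqrt{T/B}\big).
$$

Since $K\ge2$, $2\kappa L\le\ell$ and $\beta\le\alpha/(1300K\ell)$, Lemmas 3 and 4 give

$$
\|E\|_T\le K\big(D_0+5\ell\|\Delta\|_T+\tfrac72\|(\sigma_t)\|_T\big)\le J+\frac U{20}. \tag{17}
$$

**Tracking.** Let $G_t^i=\mathrm{grad}\,\Phi(x_t^i)$. By Lemma 2,

$$
|\mathbf g_t-\mathbf g^*(\hat x_t)|\le E_t,\qquad|\mathbf G_t-\mathrm{grad}\,\Phi(\hat x_t)|\le\ell\rho_t\le E_t. \tag{18}
$$

With (13), this yields $|\mathbf g_{t+1}-\mathbf g_t|\le E_{t+1}+3E_t$. Hence

$$
e(\mathbf u_{t+1})\le\tfrac12e(\mathbf u_t)+3E_t+E_{t+1},\qquad e(\mathbf u_0)\le D.
$$

By (7) and (18), $|\mathbf u_t-\mathbf G_t|\le e(\mathbf u_t)+2E_t$. So (2) and (17) give

$$
\|\mathbf u-\mathbf G\|_T\le2D+10\|E\|_T\le2(D+5J)+\frac U2. \tag{19}
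$$

**Descent.** Let $\Psi_t=\frac1n\sum_i\Phi(x_t^i)$ and apply (10) at each node. Since $G_t^i$ is tangent at $x_t^i$, the projection in $q_t^i$ drops out:

$$
\Psi_{t+1}-\Psi_t\le-\beta\langle\mathbf G_t,\mathbf u_t\rangle+\alpha\langle\mathbf G_t,A\mathbf x_t-\mathbf x_t\rangle+\ell|\mathbf q_t|^2 .
$$

The stack $A\mathbf x_t-\mathbf x_t$ has mean zero, so we may subtract $\mathrm{grad}\,\Phi(\hat x_t)$ from $\mathbf G_t$ in the middle term. By (18), that term is at most $\frac32\alpha\ell\rho_te(\mathbf x_t)$.

By Cauchy–Schwarz and Lemma 3, the expected sum of the last two terms over $t<T$ is at most

$$
\Big(\frac{36}\alpha+49\Big)\ell\beta^2U^2\le\frac{\beta U^2}{12}.
$$

Now sum over $t$, take expectations, and use $2\langle\mathbf G,\mathbf u\rangle=|\mathbf G|^2+|\mathbf u|^2-|\mathbf u-\mathbf G|^2$. We obtain

$$
\|\mathbf G\|_T^2+U^2\le\frac{2(\Phi(x_0)-\Phi^*)}\beta+\|\mathbf u-\mathbf G\|_T^2+\frac{U^2}6 .
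$$

By (19), $\|\mathbf u-\mathbf G\|_T^2\le8(D+5J)^2+U^2/2$. Therefore

$$
\|\mathbf G\|_T^2+\frac{U^2}3\le\frac{2(\Phi(x_0)-\Phi^*)}\beta+8(D+5J)^2. \tag{20}
$$

**The metric.** By (9), the gradient in (8) is within $E_t$ of $\mathrm{grad}\,\Phi(\hat x_t)$, and so are the two alternatives named after (8). By (18), its norm is at most $|\mathbf G_t|+2E_t$. The other two terms of (8) sum to at most $E_t^2$. Thus $\mathfrak M_t\le2|\mathbf G_t|^2+9E_t^2$, and (17) and (20) give

$$
\sum_{t<T}\mathbb E\,\mathfrak M_t\le2\|\mathbf G\|_T^2+\frac{9U^2}{200}+18J^2\le\frac{4(\Phi(x_0)-\Phi^*)}\beta+17(D+5J)^2 .
$$

Dividing by $T$ proves Theorem 2. Setting $\sigma=0$ proves Theorem 1. $\square$

**Proof of Remark 3.** We use a smaller neighborhood, as Hu and Deng (2024) do. For any $\alpha>0$, (14) and $\delta\le\sqrt{2n}\,e$ give

$$
e(\mathbf x_{t+1})\le\big(\chi+\alpha\sqrt{2n}\,e(\mathbf x_t)\big)e(\mathbf x_t)+\beta|\mathbf u_t| .
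$$

If $\beta\le(1-\chi)^2/(24\alpha D\sqrt{2n})$, induction gives $\alpha\sqrt{2n}\,e(\mathbf x_t)\le(1-\chi)/2$. Then (2) gives $\|e(\mathbf x)\|_T\le2\beta U/(1-\chi)$. So all four quantities in Lemma 3 are again at most a constant times $\beta U$. For small enough $\beta$, (17)–(20) follow as before. $\square$

### D. Why the Corrections Are Needed

These examples are not used in the proofs. They concern the printed recursion, which has no projection. The functions do not depend on $x$, so $\alpha$ and $\beta$ play no role. In each example $L=\eta=1$.

**Example 1 (the projection).** Let $\mathcal Y=[-1,1]$ and $f_i=-(y-2)^2/2$. Then $\bar y_t=2$ for all $t\ge1$, whereas $y^*=1$.

**Example 2 (the squares).** Let $0\in\mathcal Y$ and $f_i(y;\xi)=-y^2/2+\xi y$, with $\xi\sim\mathcal N(0,\sigma^2)$. Then $y^*=0$, and $\bar y_{t+1}$ is the mean of $nB$ independent samples. So $\mathbb E|\bar y_{t+1}-y^*|=\sigma\sqrt{2/(\pi nB)}$. The unsquared metric is therefore not $O(1/T+1/B)$.

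**Example 3 (the stability condition).** Let $n=2$, let $W$ have eigenvalues $1$ and $-\lambda$, let $k$ be even, and suppose $\theta\gamma>1$. One instance is

$$
W=\frac18\begin{pmatrix}1&7\\7&1\end{pmatrix},\qquad k=4,\qquad\theta=\frac{81}{256}<\frac1{2\sqrt2},\qquad\gamma=7 .
$$

Take $f_1=-y^2/2+y$, $f_2=-(1-2\varepsilon)y^2/2-y$ and $y_0=y^*=0$. Put $a_t=(y_t^1-y_t^2)/2$ and $b_t=(v_t^1-v_t^2)/2$. Starting from $(\bar y_0,a_0,b_0)=(0,0,1)$, the iteration is the linear system

$$
\begin{aligned}
\bar y_{t+1}&=\varepsilon(\bar y_t-a_t),\\
a_{t+1}&=\theta(a_t+b_t),\\
b_{t+1}&=-\lambda b_t-\varepsilon(\bar y_{t+1}-\bar y_t)-(1-\varepsilon)(a_{t+1}-a_t).
\end{aligned}
$$

At $\varepsilon=0$, its eigenvalues are $0$ and the roots $X_1<0<X_2$ of $X^2+\lambda X-\theta(1+\lambda)$, with $|X_1|>X_2$. This polynomial equals $(1-\lambda)(1-\theta\gamma)<0$ at $X=-1$, so $X_1<-1$. Moreover, $a_t=\theta(X_1^t-X_2^t)/(X_1-X_2)$.

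The simple dominant eigenvalue and its nonzero coefficient in $a_t$ persist for small $\varepsilon>0$. So $|a_t|$ grows exponentially. Since $a_t=\bar y_t-\bar y_{t+1}/\varepsilon$, the time averages of $|\bar y_t-y^*|$ and of its square tend to infinity. Thus $\eta\le1/L$ alone does not imply convergence.
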